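\documentclass[12pt]{article}
\usepackage{amsmath, amssymb}
\usepackage{geometry}
\usepackage{times}
\usepackage[numbers]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newenvironment{proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fb}{\bar F}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Advance and Spot Selling in Unobservable Queues: Priority Auctions under Hazard-Rate Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find revenue-maximizing spot and advance mechanisms for an unobservable M/M/$n$ queue whose customers privately know a waiting cost and later learn an independent valuation. The seller may use lotteries, priorities and strategic delay, but admission does not depend on the queue length. Spot selling is then a two-dimensional screening problem. We solve it when valuations are bounded and have a nondecreasing hazard rate, waiting costs satisfy a convexity condition (met by the uniform, exponential and Lomax distributions), and the most impatient customers stay out. An entry fee followed by an auction for priority is optimal. The optimal advance mechanism sells per-minute tariffs and then runs the same auction without a fee. Under these assumptions, and with spot terms free to depend on the state, the two revenues are equal exactly when all customers share one valuation in each state, whatever the uncertainty about that valuation or about capacity. Otherwise advance selling earns more, by at most a tight factor of $e$. With uniform waiting costs, both revenues have closed forms and the tight factor is $e/2$.
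\end{abstract}

\section{Introduction}
A theme park or a computing platform can contract with its customers before the day of service or on the day itself. Customers know early how much they dislike waiting. They learn later how much they want the service and how much capacity is available. The seller has to decide both when to sell and what to offer.

Liu and Zhan \cite{LiuZhan} study the first decision for a single price in an M/M/1 queue with uniform waiting costs. They show that valuation uncertainty favors advance selling and capacity uncertainty favors spot selling. All their customers have the same realized valuation, and they leave multiple servers, priorities and two-stage pricing open. We ask how the comparison turns out when valuations can be private and each way of selling is carried out optimally.

The difficulty lies on the spot side. A spot customer knows two things that the seller does not, her valuation and her waiting cost. Optimal mechanisms for such problems often involve lotteries and are rarely explicit. In a queue the seller can also pool priority classes or delay customers on purpose, and each admission changes the delays that can be promised to others.

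We assume that valuations and waiting costs are independent, that their distributions satisfy the hazard-rate conditions (A1) and (A2) below, and that the most impatient customers stay out (A3). Admission may not depend on the queue length. Our findings are as follows.
\begin{enumerate}
\item[(i)] An entry fee followed by an auction for priority is optimal among all spot mechanisms (Proposition~\ref{prop:spot}). Lotteries, pooling and strategic delay add nothing. This is the main result.
\item[(ii)] A menu of per-minute tariffs followed by the same auction without a fee is optimal among all advance mechanisms (Proposition~\ref{prop:adv}).
\item[(iii)] When spot terms may depend on the state, advance selling is strictly better if and only if valuations are private in some state. It gains at most a factor $e$, and this is tight (Proposition~\ref{prop:compare}).
\item[(iv)] For uniform waiting costs, both revenues are explicit, the optimal fee does not depend on capacity or market size, and the tight factor is $e/2$ (Proposition~\ref{prop:uniform}).
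\end{enumerate}
We also return to the single-price M/M/1 model of \cite{LiuZhan}. When the most impatient customers would not join even an empty queue, making the valuation shocks private reverses its ranking (Proposition~\ref{prop:single}).

\subsection*{Related Literature}
On the queueing side, auctions for priority originate with \cite{Kleinrock}, and their equilibria are derived in \cite{Lui,GlazerHassin}. The efficiency of priority prices and auctions goes back to \cite{MendelsonWhang,Hassin}. Lemmas~\ref{lem:auction} and~\ref{lem:welfare} are versions of these results, proved in the form we need. Revenue maximization has been studied for one-dimensional types, where the waiting cost is a function of the valuation \cite{AfecheMendelson,AfechePavlin,Doroudi} or is the only private information \cite{Elmachtoub}. The closest work is \cite{Afeche}, which treats two waiting costs with a continuum of valuations and shows that strategic delay can be optimal. Finitely many waiting costs are treated in \cite{Maglaras} in a large-system limit. We know of no earlier exact solution for a queue in which both dimensions are continuous and lotteries are allowed.

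On the screening side, we certify optimality with virtual types, an idea from \cite{Myerson} that is developed for several dimensions in \cite{Armstrong,RochetChone,Cai,Haghpanah}. Screening with delivery times and with costly waiting is studied in \cite{Fiat,Yang}, where customers do not congest one another. What is new here is the construction of virtual types that are consistent with the queue (Lemma~\ref{lem:key}). The factor $e$ extends the one-dimensional bound for monotone hazard rates; see \cite{Dhangwatnotai}.

On the advance selling side, \cite{XieShugan} shows the benefit of selling before valuations are known, and \cite{CachonFeldman,AfecheBaron} study subscriptions and tariffs in queues with a common waiting cost. Our advance problem is one of sequential screening \cite{CourtyLi}, and our solution to it adapts the handicap auction of \cite{EsoSzentes}.

\section{Model and Analysis}
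Demand is a Poisson stream of rate $\lambda$. Before service begins, a state $\omega$ is drawn from a finite set, each state having positive probability. It specifies the number $n$ of exponential servers, their common rate $\mu$, and a valuation distribution $F$. The queue then runs in steady state. We suppress $\omega$ when a single state is in view.

Each customer has a waiting cost $c$, drawn independently from a distribution $G$ on $(0,\bar c)$, where $\bar c\le\infty$. Given the state, she draws a valuation $v$ from $F$, independently of $c$ and of other customers. Her utility is $vx-cw-P$, where $x$ is her probability of admission, $w\ge0$ her unconditional expected time in the system, and $P$ her expected payment. We write
\[
\Fb(t)=\Pr(v>t),\qquad S(t)=\E(v-t)^+ .
\]

Customers do not observe the queue. Admission does not depend on its length, and every admitted customer is served. The seller does not know service times in advance, but may preempt, idle and add delay. Let $L(a)$ be the mean number of customers in the M/M/$n$ queue with arrival rate $a$, with $L(a)=\infty$ for $a\ge n\mu$. On $[0,n\mu)$, $L$ is convex \cite{Grassmann}, and strictly so because it is a non-affine rational function. Also $L(0)=0$, $L'(0)=1/\mu$, and $L(a)\to\infty$ as $a\to n\mu$. Every achievable allocation $(x,w)$ satisfies
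\begin{equation}\label{eq:feas}
\lambda\,\E[w\one_A]\ \ge\ L\big(\lambda\,\E[x\one_A]\big)\qquad\text{for every measurable set $A$ of types.}
\end{equation}
Indeed, admitted customers from $A$ form a Poisson stream, and $k$ of them complete service at a total rate of at most $\mu\min\{k,n\}$; compare \cite{Coffman}. We call an allocation \emph{feasible} if it satisfies (\ref{eq:feas}) and $\E w<\infty$.

The seller commits to a mechanism and selects an equilibrium. Declining gives a customer zero utility.
\begin{itemize}
\item \textbf{Spot Selling:} In each state the seller offers an arbitrary menu of triples $(x,w,P)$. Customers choose knowing $(\omega,v,c)$.
\item \textbf{Advance Selling:} The seller offers an arbitrary menu of contracts, and customers choose knowing only $c$. A contract may depend on $\omega$ and may leave further choices until $(\omega,v)$ is known.
\end{itemize}
Let $R_s^*$ and $R_a^*$ be the optimal expected revenue rates. Let $SW(\lambda)$ be the maximal expected welfare rate $\lambda\E[vx-cw]$. We make the following assumptions, and add a third in Section~\ref{sec:auction}.
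\begin{itemize}
\item[\textbf{(A1)}] In each state, valuations are either \emph{common}, meaning that $F$ is a point mass at $v_l=v_h>0$, or \emph{private}, meaning that $F$ has support $[v_l,v_h]\subset[0,\infty)$, a bounded density $f$, and a nondecreasing hazard rate $h=f/\Fb$.
\item[\textbf{(A2)}] $G$ has a bounded density $g$ that is positive and continuously differentiable on $(0,\bar c)$. Its reversed hazard rate is $g/G=j(G)$ for a strictly decreasing convex function $j$ on $(0,1)$.
\end{itemize}
We take $h$ right-continuous, with $h=0$ below $v_l$. Define
\[
r(c)=G(c)/g(c),\qquad \phi(c)=c+r(c).
\]
By (A2), $j'<0$, so $r'>0$ and $G$ is log-concave. Also $r(0+)=0$, because $1/r=(\ln G)'$ is not integrable at $0$.

\textbf{Remark:} Assumption (A2) holds for the uniform distribution, where $j(s)=1/s$, and for the exponential, where $j(s)\propto(1-s)/s$. It holds for $G(c)=c^k$ with $k\ge1$, where $j(s)=ks^{-1/k}$. It also covers heavy tails. Up to constant factors, $j(s)$ equals $(1-s)^{1+1/k}/s$ for the Lomax distribution with shape $k$, $(-\ln s)^{1+1/k}$ for the Fr\'echet, and $(1-s)^{1+1/k}s^{-1/k}$ for the log-logistic with $k\ge1$.

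\subsection{The Priority Auction}\label{sec:auction}
In the \emph{priority auction with fee $p$}, a joining customer pays $p$ plus a nonnegative bid of her choice, and higher bids receive preemptive priority. Let $\tau(c)$ be the full price, money plus waiting, for cost $c$. Let $a(c)$ be the joining rate of customers with cost above $c$. These functions will satisfy, for $c\ge0$,
\begin{equation}\label{eq:auction}
\tau(c)=p+\int_0^c L'(a(s))\,ds,\qquad a(c)=\lambda\int_c^\infty \Fb(\tau(s))\,g(s)\,ds .
\end{equation}
Write $W(c)=L'(a(c))=\tau'(c)$. The next lemma uses only that $F$ is supported in $[0,v_h]$ and that $g$ is bounded and positive on $(0,\bar c)$.

\begin{lemma}\label{lem:auction}
For each $p\in[0,v_h]$, system (\ref{eq:auction}) has a unique solution with $a(0)<n\mu$. It is continuous in $p$, locally uniformly in $c$, and $\tau$ is nondecreasing in $p$. The auction has an equilibrium in which type $(v,c)$ joins if and only if $v>\tau(c)$, pays $\tau(c)-cW(c)$, and has expected sojourn time $W(c)$.
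\end{lemma}
\begin{proof}
Any solution satisfies
\begin{equation}\label{eq:little}
L(a(c))=\lambda\int_c^\infty W\,\Fb(\tau)\,g\,ds\ \le\ \lambda v_h\sup g .
\end{equation}
Choose $a_1<n\mu$ with $L(a_1)>\lambda v_h\sup g$, and replace $L$ beyond $a_1$ by its tangent. Consider the functions $a\ge0$ with $a(\infty)=0$ and $|a(c)-a(c')|\le\lambda|G(c)-G(c')|$. They form a compact convex set in the uniform norm, and (\ref{eq:auction}) maps this set into itself. The map is continuous by dominated convergence, since $\tau$ is strictly increasing and $\Fb$ has at most countably many jumps. Schauder's theorem gives a fixed point. Inequality (\ref{eq:little}) holds for the modified $L$, so $a(0)<a_1$ and the modification plays no role.

Next take solutions $(\tau,a)$ and $(\tilde\tau,\tilde a)$ for fees $p\le\tilde p$. Suppose that $\tau>\tilde\tau$ on a maximal interval $(c_1,c_2)$. On it, $a-\tilde a$ is nondecreasing. Since $\tau(c_1)=\tilde\tau(c_1)$, some point of the interval has $\tau'>\tilde\tau'$, that is, $a>\tilde a$. From that point on $a-\tilde a$ stays above a positive constant and $\tau-\tilde\tau$ increases. Hence $c_2=\infty$, contradicting $a(\infty)=\tilde a(\infty)=0$. This proves monotonicity and uniqueness. Continuity follows from uniqueness and compactness.

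The bid $\tau(c)-cW(c)-p=-\int_0^c s\,dW(s)$ starts at zero and is continuous and strictly increasing among joining types. Customers who outbid cost $c$ therefore form an M/M/$n$ queue with rate $a(c)$. By Little's law, differentiated in $c$, the sojourn time of cost $c$ is $L'(a(c))$. A customer with any cost $c\ge0$ who imitates $c'$ bears the full price $\tau(c')+(c-c')\tau'(c')$. This is at least $\tau(c)$ because $\tau$ is concave. Bidding above the highest bid gains nothing.
\end{proof}

Let $\hat c=\tau^{-1}(v_h)\le\mu v_h$ be the cost beyond which nobody joins.
\begin{itemize}
\item[\textbf{(A3)}] In each state, the auction with zero fee has $\hat c<\bar c$.
\end{itemize}
By Lemma~\ref{lem:auction}, the same then holds for every fee. The assumption is automatic if $\bar c>\mu v_h$, and in particular if waiting costs are unbounded. In the model of \cite{LiuZhan} it follows from the scarcity condition $\lambda\ge\mu$; see Section~\ref{sec:uniform}.

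\begin{lemma}\label{lem:welfare}
Let $y(v,c)$ be integrable and let $z(c)\ge0$. Let $\alpha:[0,\infty)\to[0,n\mu)$ be nonincreasing with bounded support, and put
\[
M(s)=\int_0^sL'(\alpha(t))\,dt,\qquad C=\int_0^\infty\big[\alpha L'(\alpha)-L(\alpha)\big]\,dt .
\]
Every feasible allocation satisfies
\begin{equation}\label{eq:dual}
\lambda\E[yx-zw]\ \le\ \lambda\E\big[x\,(y-M(z))\big]+C\ \le\ \lambda\E\big(y-M(z)\big)^++C .
\end{equation}
The first inequality is an equality if $\lambda\E[x\one_{z>s}]=\alpha(s)$ and $\lambda\E[w\one_{z>s}]=L(\alpha(s))$ for all $s$.
\end{lemma}
\begin{proof}
By (\ref{eq:feas}) and convexity,
\[
\lambda\E[w\one_{z>s}]\ \ge\ L(\alpha(s))+L'(\alpha(s))\big(\lambda\E[x\one_{z>s}]-\alpha(s)\big).
\]
Integrating over $s$ gives $\lambda\E[zw]\ge\lambda\E[xM(z)]-C$.
\end{proof}

Take $(y,z)=(v,c)$, and let $\alpha$ be the function $a$ of the zero-fee auction. Then $M=\tau$, and (\ref{eq:little}) shows that this auction attains (\ref{eq:dual}). It therefore maximizes welfare.

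The same applies to a population whose waiting costs are $\phi(c)$, since their density is at most $\sup g$. Let $T$ be the full-price function of the zero-fee auction for that population. Its allocation attains
\begin{equation}\label{eq:Rphi}
R^\phi:=\max_{(x,w)\text{ feasible}}\lambda\E[vx-\phi(c)w],
\end{equation}
and $R^\phi$ equals the right side of (\ref{eq:dual}) with $(y,z,M)=(v,\phi,T)$.

\subsection{Spot Selling}
Fix a state, and let $u(v,c)$ be the equilibrium utility of type $(v,c)$. This rent can be computed by moving along either coordinate. We give the two computations weights $\kappa(c)$ and $1-\kappa(c)$. Call $\kappa$ \emph{admissible} if
\[
\kappa(c)\ge0\quad\text{and}\quad\beta(c):=\int_0^c(1-\kappa)\,dG\ge0\qquad\text{for all }c .
\]
The corresponding virtual valuation and virtual waiting cost are
\begin{equation}\label{eq:virtual}
y(v,c)=v-\frac{\kappa(c)}{h(v)},\qquad z(c)=c+\frac{\beta(c)}{g(c)} .
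\end{equation}
The weight $\kappa=0$ gives $(y,z)=(v,\phi)$. It is the only one we use when valuations are common.

\begin{lemma}\label{lem:rent}
For admissible $\kappa$, the revenue of any spot mechanism is at most $\lambda\E[yx-zw]$. Equality holds if $u(v,\bar c-)=0$ for all $v$ and $\kappa(c)u(v_l,c)=0$ for all $c$.
\end{lemma}
\begin{proof}
Revenue is $\lambda\E[vx-cw-u]$, so we may assume $\E u<\infty$. The function $u$ is nonnegative and convex, with subgradient $(x,-w)$. Hence
\[
u(v,c)=u(v,\bar c-)+\int_c^{\bar c}w(v,s)\,ds=u(v_l,c)+\int_{v_l}^v x(t,c)\,dt .
\]
Apply Tonelli's theorem to the first expression, once with weight $1$ and once with weight $\kappa$. Both results are finite, because $\int_0^c\kappa\,dG\le G(c)$. Their difference is
\[
\E[(1-\kappa)u]=\beta(\bar c)\,\E\,u(v,\bar c-)+\E[w\beta/g].
\]
The second expression gives $\E[\kappa u]=\E[\kappa\,u(v_l,c)]+\E[x\kappa/h]$. Add the two identities and drop the nonnegative boundary terms.
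\end{proof}

We want an auction that maximizes this virtual surplus. The auction ranks customers by $c$, so $z$ must be increasing. It admits those with $v>\tau(c)$, so at $v=\tau(c)$ the virtual valuation must equal the virtual full price $\int_0^cW\,dz$. The next lemma shows that one fee and one weight meet both requirements.

\begin{lemma}\label{lem:key}
Assume (A1)--(A3) and private valuations. There are a fee $p\in(0,v_h)$ and an admissible $\kappa$ with the following properties.
\begin{enumerate}
\item[(a)] The function $z$ is continuous and strictly increasing, with $z(0+)=0$.
\item[(b)] The function $\delta(c):=\tau(c)-\int_0^cW\,dz$ is nonnegative on $[0,\hat c]$, and $\delta(\hat c)=0$.
\item[(c)] $\kappa(c)=h(\tau(c))\,\delta(c)$ for $c<\hat c$, and $\kappa(c)=0$ for $c\ge\hat c$.
\end{enumerate}
\end{lemma}
\begin{proof}
All derivatives are right derivatives.

\emph{Step 1: choice of the fee.} For $p\in[0,v_h)$, take the solution of (\ref{eq:auction}) and solve the linear system
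\begin{equation}\label{eq:adjoint}
\pi'=-\lambda L''(a)\,\gamma,\qquad \gamma'=g\,\big[\Fb(\tau)-f(\tau)\pi\big],\qquad \pi(0)=p,\quad\gamma(0)=0 .
\end{equation}
The coefficients are bounded uniformly in $p$. When a sequence of fees converges, they converge almost everywhere, since $\tau$ is strictly increasing and $f$ has at most countably many discontinuities. As $\gamma$ is constant beyond $\hat c$, Gronwall's inequality shows that $\Gamma(p):=\gamma(\hat c)=\gamma(\mu v_h)$ is continuous. On $(0,\hat c)$, the sign of $\gamma'$ is that of $1-h(\tau)\pi$. We claim that
\begin{equation}\label{eq:trap}
\gamma(c_1)\le0\ \text{ and }\ h(\tau(c_1))\,\pi(c_1)>1\ \text{ for some }c_1\in[0,\hat c)\quad\Longrightarrow\quad\Gamma(p)<0 .
\end{equation}
Indeed, $h(\tau)$ is nondecreasing. So as long as $\pi>1/h(\tau(c_1))$, the function $\gamma$ strictly decreases and stays nonpositive, and therefore $\pi$ does not decrease. This persists up to $\hat c$.

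Since $h(p)\to\infty$ as $p\to v_h$, (\ref{eq:trap}) with $c_1=0$ gives $\Gamma(p)<0$ for $p$ near $v_h$. For $p=0$, $\gamma$ initially increases. While $\gamma>0$ we have $\pi\le0$ and hence $\gamma'>0$, so $\Gamma(0)>0$. Fix $p\in(0,v_h)$ with $\Gamma(p)=0$. Then $\gamma\ge0$ on $[0,\hat c]$. Otherwise some point would have both $\gamma<0$ and $\gamma'<0$, contradicting (\ref{eq:trap}).

\emph{Step 2: the weight.} On $(0,\hat c)$ define
\[
\beta=\gamma/\Fb(\tau),\qquad B=\beta/g,\qquad b=\beta/G,\qquad\delta=\pi-WB,\qquad\kappa=h(\tau)\,\delta .
\]
We will check that these agree with the earlier definitions of $\beta$ and $\delta$. By Step 1, $\beta\ge0$. Since $W'=-\lambda L''(a)\Fb(\tau)g$, the first equation in (\ref{eq:adjoint}) reads $\pi'=W'B$. The second gives $\beta'=g(1-h(\tau)\pi)+h(\tau)W\beta$. Using also $B=br$, we obtain
\begin{equation}\label{eq:ode}
\beta'=g(1-\kappa),\qquad\delta'=-WB',\qquad B'=1-b-\kappa+br' .
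\end{equation}
Thus $\beta(c)=\int_0^c(1-\kappa)\,dG$, and $1-b(c)$ is the $G$-average of $\kappa$ over $(0,c)$.

Near $0$ we have $\gamma=O(G)$, so $B=O(r)\to0$ and $\delta(0+)=p$. At the other end, $\gamma(\hat c)=0$ gives
\[
\beta(c)=\int_c^{\hat c}\frac{g(s)\pi(s)}{W(s)}\cdot\frac{f(\tau(s))\tau'(s)}{\Fb(\tau(c))}\,ds-\int_c^{\hat c}\frac{\Fb(\tau(s))}{\Fb(\tau(c))}\,g(s)\,ds .
\]
The first integral averages $g\pi/W$ against a probability density on $[c,\hat c]$. The second is at most $G(\hat c)-G(c)$. By (A3), $g$ is continuous and positive at $\hat c$. Therefore $B(\hat c-)=\pi(\hat c)/W(\hat c)$, that is, $\delta(\hat c-)=0$.

\emph{Step 3: $\delta\ge0$.} Otherwise $\delta$ attains a negative minimum at some $c_1\in(0,\hat c)$. For $c<c_1$,
\[
\kappa(c)\ \ge\ h(\tau(c))\,\delta(c_1)\ \ge\ h(\tau(c_1))\,\delta(c_1)=\kappa(c_1).
\]
Averaging gives $1-b\ge\kappa$ at $c_1$. If $b(c_1)>0$, then (\ref{eq:ode}) gives $B'\ge br'>0$ at $c_1$. If $b(c_1)=0$, it gives $B'=1-\kappa\ge1$. In both cases $\delta'(c_1)<0$, which is impossible at a minimum. Hence $\delta\ge0$, $\kappa\ge0$ and $0\le b\le1$.

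\emph{Step 4: $GB$ is nondecreasing.} We have $GB=\beta/j(G)$, so $(GB)'$ has the sign of the right-continuous function
\[
\Omega=(1-\kappa)\,j(G)-\beta\,j'(G).
\]
Suppose that $\Omega(c_1)<0$, and let $[c_1,c_2)\subset(0,\hat c)$ be the longest interval starting at $c_1$ on which $\Omega<0$. On this interval $(GB)'<0$, so $B'<0$ and $\delta$ is strictly increasing.

If $c_2<\hat c$, then $\kappa=h(\tau)\delta$ is nondecreasing on $[c_1,c_2]$, by Step 3. Since $d\beta=(1-\kappa)\,dG$, two terms cancel in the Stieltjes differential of $\Omega$. What remains is
\[
d\Omega=-j(G)\,d\kappa-\beta\,d\big(j'(G)\big)\ \le\ 0\qquad\text{on }(c_1,c_2],
\]
where we used the convexity of $j$. So $\Omega(c_2)<0$, and right-continuity contradicts the choice of $c_2$. If $c_2=\hat c$, then $\delta(\hat c-)>\delta(c_1)\ge0$, contradicting Step 2. Hence $(GB)'\ge0$, which means $B'\ge-b$.

\emph{Step 5: conclusion.} On $(0,\hat c)$, the function $z=c+B$ has $z'\ge1-b$. The set where $b=1$ is an initial interval, possibly empty, on which $z=\phi$. So $z$ is strictly increasing on $(0,\hat c)$. Set $\kappa=0$ on $[\hat c,\bar c)$ and extend $\beta$ continuously by $\beta'=g$. Then $0\le b\le1$ still holds, and $z'=2-b+br'>0$ there. This proves admissibility and (a). Finally, $(\tau-\delta)'=Wz'$ by (\ref{eq:ode}), and $\tau-\delta$ vanishes at $0$. This proves (b) and (c).
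\end{proof}

\begin{prop}\label{prop:spot}
Assume (A1)--(A3). In each state, a priority auction with a suitable entry fee maximizes revenue among all spot mechanisms, including those that use lotteries, pooling or strategic delay.
\end{prop}
\begin{proof}
\textbf{Case 1: private valuations.} Take $p$ and $\kappa$ from Lemma~\ref{lem:key}. Let $\alpha=a\circ z^{-1}$ on $[0,z(\hat c)]$ and $\alpha=0$ beyond. By Lemmas~\ref{lem:rent} and~\ref{lem:welfare}, every spot mechanism earns at most
\begin{equation}\label{eq:value}
\lambda\E\big(y-M(z)\big)^++C .
\end{equation}
We show that the auction with fee $p$ loses nothing in any of the three inequalities used.

Its utility is $u=(v-\tau(c))^+$, which vanishes for $c\ge\hat c$. If $u(v_l,c)>0$, then $\tau(c)<v_l$, so $h(\tau(c))=0$ and $\kappa(c)=0$. Lemma~\ref{lem:rent} therefore holds with equality. The first inequality in (\ref{eq:dual}) is an equality by (\ref{eq:little}), because $z$ is strictly increasing.

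For $c<\hat c$ we have $M(z(c))=\int_0^cW\,dz=\tau(c)-\delta(c)$. Hence, for $v\in(v_l,v_h)$,
\[
y(v,c)-M(z(c))=\big(v-\tau(c)\big)+\delta(c)\left(1-\frac{h(\tau(c))}{h(v)}\right).
\]
Since $\delta\ge0$ and $h$ is nondecreasing, this has the sign of $v-\tau(c)$. For $c\ge\hat c$ we have $y=v\le v_h=M(z(\hat c))\le M(z(c))$. So the auction admits exactly the types with $y>M(z)$, up to a null set, and it earns (\ref{eq:value}).

\textbf{Case 2: common valuation $v$.} By Lemma~\ref{lem:rent} with $\kappa=0$, revenue is at most $R^\phi$. The allocation attaining (\ref{eq:Rphi}) admits the costs below some finite $c_0\le\bar c$ and ranks them by $c$. Its sojourn times are $W(c)=T'(\phi(c))$. Since $\phi'>1$,
\[
p:=v-\int_0^{c_0}W\,dc\ \ge\ v-T(\phi(c_0-))\ \ge\ 0 .
\]
With this fee, the same allocation solves (\ref{eq:auction}), and $\tau(c_0)=v$. Thus $u(v,\bar c-)=0$, and the auction earns $R^\phi$. This is again of the form (\ref{eq:value}), with $\kappa=0$.
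\end{proof}

\subsection{Advance Selling}
Let $V(s)=\E_\omega\,S_\omega(T_\omega(s))$. This is the expected surplus of a customer with waiting cost $s$ in the zero-fee auction, when the others have costs $\phi(c)$. Define
\[
U(c)=-\int_c^{\bar c}V'(\phi(s))\,ds,\qquad A(c)=V(\phi(c))-U(c),
\]
where $V'$ is the right derivative. Since $V$ is nonnegative and nonincreasing and $\phi'>1$, both $U$ and $A$ are finite and nonnegative.

The \emph{metered mechanism} offers one contract for each $c'\in(0,\bar c)$. Contract $c'$ costs $A(c')$ in advance and $r(c')$ per unit of time spent in the system. Only contract holders may use the service. Once they have learned $(\omega,v)$, they may enter a priority auction with no fee. Neither charge depends on the realized state.

\begin{prop}\label{prop:adv}
Assume (A1) and (A2). The metered mechanism maximizes revenue among all advance mechanisms, and $R_a^*=\E_\omega R^\phi_\omega$.
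\end{prop}
\begin{proof}
In any advance mechanism, let $\tilde U(c)\ge0$ be the expected utility of cost $c$, and $\bar w(c)$ her expected time in the system. She can copy the whole strategy of $c'$, and $(\omega,v)$ is independent of her cost. So $\tilde U(c)\ge\tilde U(c')+(c'-c)\bar w(c')$ for all $c,c'$. It follows that $\tilde U(c)=\tilde U(\bar c-)+\int_c^{\bar c}\bar w\,ds$, and revenue equals
\begin{equation}\label{eq:advrev}
\lambda\E[vx-\phi(c)w]-\lambda\tilde U(\bar c-)\ \le\ \E_\omega R^\phi_\omega .
\end{equation}

In the metered mechanism, a customer with cost $c$ and contract $c'$ acts in the auction as if her waiting cost were $c+r(c')$. If all others choose their own contracts, she obtains
\[
V(c+r(c'))-A(c')=U(c')+\int_{c'}^cV'(s+r(c'))\,ds .
\]
The function $V$ is convex, since each $S_\omega$ is convex and nonincreasing and each $T_\omega$ is concave. Also $r$ is increasing. For either order of $c$ and $c'$, the right side is therefore at most
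\[
U(c')+\int_{c'}^cV'(s+r(s))\,ds=U(c).
\]
So choosing one's own contract is an equilibrium. Its allocation attains (\ref{eq:Rphi}) in every state, and $U(\bar c-)=0$. Hence (\ref{eq:advrev}) holds with equality.
\end{proof}

\subsection{Revenue Comparison}
\begin{prop}\label{prop:compare}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] $R_s^*\le R_a^*$, with equality if and only if valuations are common in every state.
\item[(b)] $R_s^*\ge SW(\lambda/e)\ge SW(\lambda)/e\ge R_a^*/e$. The supremum of $R_a^*/R_s^*$ over all such models is $e$.
\end{enumerate}
\end{prop}
\begin{proof}
By Propositions~\ref{prop:spot} and~\ref{prop:adv}, all quantities are averages over states, so we fix one state.

(a) Lemma~\ref{lem:rent} with $\kappa=0$ gives $R_s^*\le R^\phi$, and Case 2 above gives equality for common valuations. Let valuations be private. By the same lemma, the optimal spot auction earns $\lambda\E[vx-\phi w]$. If this equals $R^\phi$, then (\ref{eq:dual}) forces $x=\one_{v>T(\phi(c))}$ almost everywhere. The two auctions then have the same joining rates, so $T'(\phi(c))=W(c)$. They also satisfy $\tau(c)=T(\phi(c))$ on the interval where $v_l<\tau(c)<v_h$. Differentiating there gives $W=W\phi'$, which contradicts $\phi'>1$.

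(b) Write $R_s^*$ in the form (\ref{eq:value}). Apply Lemma~\ref{lem:welfare} with arrival rate $\lambda/e$, the true types $(v,c)$, and the same $\alpha$. It gives $SW(\lambda/e)\le(\lambda/e)\,\E\,S(M(c))+C$. For the first inequality it thus suffices to show that
\begin{equation}\label{eq:chain}
\E\big(y-M(z)\big)^+\ \ge\ \E\big[e^{-\kappa}S(M(z))\big]\ \ge\ e^{-1}\,\E\,S(M(c)).
\end{equation}

The left inequality is an equality for common valuations. For private valuations, fix $c$ and $t\ge0$, and take any $v\in(v_l,v_h)$ with $y(v,c)\le t$. If $v>t$, then
\[
\Fb(v)\ \ge\ \Fb(t)\,e^{-(v-t)h(v)}\ \ge\ e^{-\kappa(c)}\Fb(t).
\]
The resulting bound on $\Fb(v)$ also holds if $v\le t$. Taking the supremum over such $v$ gives $\Pr(y>t\mid c)\ge e^{-\kappa(c)}\Fb(t)$; if there is no such $v$, the probability is one. Integrating over $t>M(z(c))$ proves the left inequality.

For the right inequality, recall that $z=c+br$, where $b=\beta/G$ and $1-b(c)$ is the average of $\kappa$ over $(0,c)$. Jensen's inequality and the log-concavity of $G$ give
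\[
\int_0^ce^{-\kappa}\,dG\ \ge\ G(c)\,e^{b(c)-1}\ \ge\ e^{-1}G(z(c)).
\]
Hence $\E[e^{-\kappa}\one_{z\le s}]\ge G(s)/e$ for $s$ in the range of $z$. This also holds for larger $s$, because $\E\kappa\le1$. The nonnegative nonincreasing function $S\circ M$ is a positive combination of the indicators $\one_{[0,s]}$, so (\ref{eq:chain}) follows.

Since $L$ is convex with $L(0)=0$, an allocation that is feasible at rate $\lambda$ is feasible at rate $\lambda/e$. Thus $SW(\lambda/e)\ge SW(\lambda)/e$. Voluntary participation gives $SW(\lambda)\ge R_a^*$.

For tightness, take exponential waiting costs, one server, and $\Fb(v)=(1-v)^k$ on $[0,1]$ with $k\ge1$. In an auction, cost $c$ pays at most $\tau(c)$. So
\[
R_s^*\le\lambda\max_t\,t\Fb(t)=\frac{\lambda}{k+1}\Big(\frac{k}{k+1}\Big)^k .
\]
For $\mu>\lambda$, serving all costs below $c_1$ in order of arrival shows that
\[
R^\phi\ge\lambda\Big[\frac{G(c_1)}{k+1}-\frac{\phi(c_1)}{\mu-\lambda}\Big].
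\]
Let $\mu\to\infty$, then $c_1\to\infty$, then $k\to\infty$. The ratio of the two bounds tends to $e$.
\end{proof}

\textbf{Remark:} A shock that everyone observes, whether to capacity or to the common valuation, creates no information rent. A seller who can adapt the entry fee gains nothing by contracting before it. A private shock does create rent, and the advance charge recovers part of that rent.

\section{Closed Forms under Uniform Waiting Costs}\label{sec:uniform}
We now let $c\sim U[0,1]$, as in \cite{LiuZhan}. Let $D=L^{-1}$ be throughput as a function of mean occupancy. It is increasing and concave, and $D(\ell)=\mu\ell/(1+\ell)$ for a single server.

Suppose more generally that waiting costs are uniform on $[0,\bar c]$. If $\hat c<\bar c$, then (\ref{eq:little}) and (\ref{eq:auction}) give
\begin{equation}\label{eq:unif}
a(c)=D\big(\lambda S(\tau(c))/\bar c\big),\qquad \tau^{-1}(t)=\int_p^tD'\big(\lambda S(s)/\bar c\big)\,ds .
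\end{equation}
Conversely, these formulas solve (\ref{eq:auction}) whenever the integral up to $v_h$ is less than $\bar c$. For $\bar c=1$, assumption (A3) therefore reads
\begin{equation}\label{eq:A3}
\int_0^{v_h}D'(\lambda S(t))\,dt<1 .
\end{equation}
It holds for all large $\lambda$. With one server and a common valuation $v$, the integral is $\mu v/(1+\lambda v)$, so $\lambda\ge\mu$ suffices.

\subsection{Optimal Mechanisms}
Let $m(t)=S(t)/\Fb(t)$ be the mean residual valuation, with $m(v_h)=0$, and let $\psi(t)=t-m(t)$. By (A1), $m$ is continuous and nonincreasing. So $\psi$ increases strictly and continuously from $-\E v$ to $v_h$ on $[0,v_h]$.

\begin{prop}\label{prop:uniform}
Let $c\sim U[0,1]$, and assume (A1) and (\ref{eq:A3}) in each state. The solution of $p=m(p)$ is an optimal entry fee, and it does not depend on $\lambda$, $n$ or $\mu$. Moreover,
\begin{gather*}
SW(\lambda)=\E_\omega\int_0^{v_h}D\big(\lambda S(t)\big)\,dt,\qquad R_a^*=\E_\omega\int_0^{v_h}D\big(\lambda S(t)/2\big)\,dt,\\
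R_s^*=\E_\omega\int_0^{v_h}D\big(\lambda S(\psi^{-1}(t))\big)\,dt .
\end{gather*}
We have $R_a^*\le(e/2)R_s^*$, and the constant $e/2$ is best possible.
\end{prop}
\begin{proof}
Fix a state. The costs $\phi(c)=2c$ are uniform on $[0,2]$. By convexity, $S((t+v_h)/2)\le S(t)/2$, so
\[
\int_0^{v_h}D'(\lambda S(t)/2)\,dt\ \le\ 2\int_{v_h/2}^{v_h}D'(\lambda S(t))\,dt\ <\ 2 .
\]
Hence (\ref{eq:unif}) with $\bar c=2$ applies to the auction that defines $T$.

For a common valuation, Case 2 of Proposition~\ref{prop:spot} then has $c_0<1$ and $2\int_0^{c_0}W\,dc=v$. So $p=v/2=m(p)$. For private valuations, $B=\beta$, and (\ref{eq:ode}) becomes $\delta'=-W(1-h(\tau)\delta)$. Equivalently, $(\Fb(\tau)\delta)'=(S(\tau))'$. Both functions vanish at $\hat c$, so $\delta=m(\tau)$ and $p=\delta(0)=m(p)$.

In any auction satisfying (\ref{eq:unif}), integration by parts gives $\int c\,\tau'\Fb(\tau)\,dc=\int S(\tau)\,dc$. Its revenue is therefore
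\[
\frac\lambda{\bar c}\int_0^{\hat c}(\tau-c\tau')\Fb(\tau)\,dc=\frac\lambda{\bar c}\int_0^{\hat c}\big[\tau\Fb(\tau)-S(\tau)\big]\,dc=-\int_0^{\hat c}\psi(\tau)\,da .
\]
When $\psi(p)=0$, this equals $\int a\,d\psi(\tau)$, which is the formula for $R_s^*$. Adding the consumer surplus $(\lambda/\bar c)\int S(\tau)\,dc$ gives the welfare $-\int\tau\,da$, which equals $\int a\,d\tau$ when $p=0$. Taking $\bar c=1$ and $\bar c=2$ gives the formulas for $SW(\lambda)$ and $R_a^*$.

Let $s=\psi^{-1}(t)$ for $0\le t<v_h$. Then
\[
\ln\frac{S(t)}{S(s)}=\int_t^s\frac{d\xi}{m(\xi)}\ \le\ \frac{s-t}{m(s)}=1 .
\]
By concavity of $D$, we get $D(\lambda S(s))\ge D(\lambda S(t)/e)\ge(2/e)D(\lambda S(t)/2)$. This proves the bound.

For tightness, take $\Fb(v)=(1-v)^k$ on $[0,1]$ and one server with $\mu\le1$, so that (\ref{eq:A3}) holds. Here $m(t)=(1-t)/(k+1)$ and $S(\psi^{-1}(t))=\big(\frac{k+1}{k+2}\big)^{k+1}S(t)$. As $\lambda\to0$, the ratio $R_a^*/R_s^*$ tends to $\frac12\big(\frac{k+2}{k+1}\big)^{k+1}$, which tends to $e/2$ as $k\to\infty$.
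\end{proof}

\textbf{Remark:} Take one server, common valuations and $\lambda\ge\mu$ in every state. For any finitely supported joint distribution of $(v,\mu)$,
\[
R_s^*=R_a^*=\E\Big[\mu\Big(v-\frac2\lambda\ln\Big(1+\frac{\lambda v}2\Big)\Big)\Big].
\]

\subsection{A Single Price}
Finally, we restrict the seller as in \cite{LiuZhan}. Service is first-come first-served, and there is one state-independent price. It is paid either on the spot or for an advance ticket, whose holder may later decide not to join. With fixed capacity and one valuation draw shared by all customers, \cite{LiuZhan} shows that the advance ticket earns at least as much. With independent draws the ranking is the opposite.

\begin{prop}\label{prop:single}
Let $c\sim U[0,1]$ and $n=1$. Let valuations be independent draws from an arbitrary distribution $F$ on $[0,v_h]$ that is the same in every state. Let $\mu$ be fixed or random, with $\mu v_h\le1$. Then the best spot price earns at least as much as the best advance price.
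\end{prop}
\begin{proof}
We may assume $\E v>0$. Write $d(\ell)=\lambda\ell/(1+\lambda\ell)$, and let $W\ge1/\mu$ be the mean sojourn time in the realized state.

At spot price $p$, customers with $c<(v-p)/W$ join, and this cutoff is at most $1$. The joining rate is $\lambda S(p)/W$, so the mean occupancy is $\lambda S(p)$. Expected revenue is therefore $\E[\mu]\,p\,d(S(p))$.

Under advance selling, customers buy when their cost is below some cutoff $c_a\in(0,1]$. Put $s=c_aW$, which depends on the state, and $K(s)=\E\min\{v,s\}=\E v-S(s)$. The price is at most $\E_\omega S(s)$. Ticket holders join at rate $\lambda K(s)/W$, so the mean occupancy is $\lambda K(s)$, and $\lambda c_aK(s)/s=\mu\,d(K(s))$. Revenue is thus at most
\[
\E_\omega\Big[\mu\,\frac{s\,S(s)}{K(s)}\,d(K(s))\Big].
\]
It suffices to bound the factor multiplying $\mu$ by $\max_p p\,d(S(p))$ whenever $S(s)>0$.

If $S(s)\le K(s)$, the factor is at most $s\,d(S(s))$, because $d(\ell)/\ell$ is decreasing. Otherwise choose $p>s$ with $S(p)=K(s)$, so that $K(p)=S(s)$. The factor then equals $\big(sK(p)/K(s)\big)\,d(S(p))$. This is at most $p\,d(S(p))$, because $K$ is concave with $K(0)=0$.
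\end{proof}

\textbf{Remark:} For private valuations satisfying (A1), the reversal is strict when $\lambda$ is large. Spot revenue tends to $\E[\mu]v_h$. Advance revenue is at most $\E[\mu]\,\E v$, since $sS(s)/K(s)\le m(s)\le\E v$.

\section{Conclusion}
Under (A1)--(A3), a seller who faces private valuations and private waiting costs needs only an entry fee and an auction for priority. If customers can be reached before they learn their valuations, the fee should be replaced by a menu of per-minute tariffs. The gain from doing so is positive exactly when some valuation uncertainty is private, and it never exceeds a factor $e$. The form of the contract matters as much as its timing. Private valuations make the best advance mechanism strictly better than the best spot mechanism, while in the setting of Proposition~\ref{prop:single} a flat advance ticket earns no more than a flat spot price.

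Our conditions are sufficient, and we do not claim that they are necessary. When (A2) or (A3) fails, our proof that the virtual waiting cost increases no longer applies, and we have not determined the optimal spot mechanism. Correlated valuations and waiting costs, and admission rules that react to the queue length, also remain open.

\end{document}
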